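# Save-then-Steer: Limit Laws and Sharp Critical Values for the Horvitz–Thompson Estimator under Sublinear Neyman Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experimental designs are now commonly judged by their Neyman regret, which compares the variance of the effect estimator with its variance under the best Bernoulli design. We determine what such a guarantee implies for inference with the adaptive Horvitz–Thompson estimator. We use the design-based framework, fourth-moment conditions and variance estimator of Dai, Gradu and Harshaw (2023).

Suppose that the expected regret is sublinear and the outcome correlation tends to $\rho$. The possible limit laws of the studentized estimator are then exactly those that dominate $\mathcal N(0,\max\{\rho,0\})$ in convex order and have variance at most $(1+\rho)/2$. Each is attained on a bounded population by a purpose-built design, whose expected regret is $O(\sqrt T)$ on every population satisfying the conditions.

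It follows that the Chebyshev multiplier $\alpha^{-1/2}$ can be replaced by $\sqrt{1/(2\alpha)+1.1305\ldots}$ for all designs with sublinear regret. For $\alpha\le0.05$, this is within $10^{-8}$ of the best possible. At the 95% level it gives 3.336 in place of 4.472, while Wald intervals can cover with probability below 83%. For Clip-OGD itself, we prove that Wald intervals are asymptotically valid, and that the conjectured central limit theorem holds whenever the variance is of order $1/T$.

## 1 Introduction

In clinical trials, field experiments and online platforms, subjects often arrive one at a time, and early outcomes can guide later assignments. One use of this freedom is Adaptive Neyman Allocation, in which the experimenter tries to match the precision of the best fixed treatment probability without knowing it. Dai, Gradu and Harshaw (2023), henceforth DGH, showed that this is possible for fixed potential outcomes arriving in any order. Their design, Clip-OGD, has sublinear *Neyman regret*.

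Smaller variance is valuable mainly because it shortens confidence intervals. DGH justify intervals of Chebyshev type, which at the 95% level extend 4.472 estimated standard errors on each side. They suggest that their variance estimator may serve any design with sublinear regret. They also conjecture a central limit theorem for Clip-OGD, which would permit the Wald multiplier 1.960.

In this paper, we ask how far the Chebyshev interval can be shortened on the strength of a regret guarantee. One might hope to reach the Wald interval, since efficient estimators in regular i.i.d. models are asymptotically normal (Hájek, 1970). The obstacle is a possibility that DGH set aside by assumption: Neyman regret can be negative. A design can save variance on early units and spend it later, in a way that depends on the current estimation error. We find the exact extent of this effect.

Our contributions, all under the regularity conditions of DGH (Assumption 1 below), are the following.

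1. **Limit Laws.** Under sublinear expected regret, every limit law of the studentized estimator satisfies a Gaussian lower bound in convex order and an upper bound on its variance (Theorem 3.3). The treatment probabilities need not be clipped.

2. **Save-then-Steer.** We construct designs with $O(\sqrt T)$ expected regret that attain every such law (Theorem 4.2). In these examples the outcomes are bounded and the variance is asymptotically equal to the Neyman variance.

3. **Critical Values.** We compute the exact worst-case asymptotic coverage for every multiplier (Theorem 5.1). The smallest multiplier that is valid at the 95% level for all designs with sublinear regret is $3.336\ldots$

4. **Stronger Guarantees.** For clipped designs whose regret has a sublinear expected positive part, we again find the exact worst-case coverage, and Wald intervals still fall short (Theorem 6.1). Under Clip-OGD they are valid (Theorem 6.2).

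The designs in our lower bounds are tailored to a particular population and are not meant for use. They show what a regret bound can certify.

### 1.1 Related Work

The closest result is Theorem 3.7 of Noarov et al. (2025), which extends the Chebyshev intervals of DGH to clipped designs with vanishing regret and bounded outcomes. We remove clipping and boundedness and replace the multiplier by one that is optimal in the triangular-array framework of DGH.

Design-based central limit theorems are known for particular designs or under stability conditions. Chen et al. (2025) prove one for Sigmoid-FTRL with regression adjustment, and show that $\sqrt T$ is the minimax order of regret in that setting. Zhou et al. (2026) prove one for private gradient designs, assuming bounded outcomes and asymptotically nonnegative regret. Li and Zhao (2026) treat general designs whose accumulated conditional variance concentrates. We show that low regret does not imply such concentration, and we verify it for Clip-OGD.

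Adaptivity is well known to produce non-normal limits, for instance under bandit algorithms (Zhang et al., 2020; Hadad et al., 2021). Proschan and Hunsberger (1995) and Graf and Bauer (2011) compute worst-case error rates after an interim adaptation. Our problem differs in that the design must be efficient on every population.

We borrow several tools. Proposition 3.1 is in the spirit of the convex comparison of diffusions by Hajek (1985), although here large jumps must be allowed. The steering rule uses the embedding of Chacon and Walsh (1976). Following a script and reverting to a no-regret algorithm after a deviation is a familiar device from repeated games (see Monnot and Piliouras, 2017). Our fallback algorithm uses a regularizer that diverges at the boundary, as do Borsos et al. (2018) and Chen et al. (2025), and its $O(\sqrt T)$ rate is not new.

## 2 Preliminaries

We write $x_+=\max\{x,0\}$. The variable $G$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$.

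### 2.1 Potential Outcomes Framework

Units $t=1,\dots,T$ have deterministic potential outcomes $y_t(1)$ and $y_t(0)$. Let $\mathcal F_t$ be the information available before unit $t$ is assigned. A design chooses an $\mathcal F_t$-measurable probability $P_t\in(0,1)$, draws $Z_t\sim\mathrm{Bernoulli}(P_t)$, and observes $Y_t=y_t(Z_t)$. Define

$$S(j)^2=\frac1T\sum_{t=1}^T y_t(j)^2,\qquad \rho_T=\frac{\sum_{t=1}^T y_t(1)y_t(0)}{T\,S(1)S(0)}.$$

The estimand $\tau$ is the average of $\tau_t=y_t(1)-y_t(0)$. The adaptive Horvitz–Thompson estimator $\hat\tau$ is the average of $\hat\tau_t=Y_t\{Z_t/P_t-(1-Z_t)/(1-P_t)\}$. Its errors

$$d_t=\hat\tau_t-\tau_t=(Z_t-P_t)\Big(\frac{y_t(1)}{P_t}+\frac{y_t(0)}{1-P_t}\Big)$$

are martingale differences with conditional variance $v_t(P_t)$, where

$$v_t(p)=\frac{\{(1-p)y_t(1)+p\,y_t(0)\}^2}{p(1-p)}=f_t(p)-\tau_t^2,\qquad f_t(p)=\frac{y_t(1)^2}{p}+\frac{y_t(0)^2}{1-p}.$$

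The best fixed probability is $p^*=S(1)/\{S(1)+S(0)\}$. It gives the Neyman variance $V_{\mathrm N}=2(1+\rho_T)S(1)S(0)/T$. The Neyman regret is

$$\mathcal R_T=\sum_{t=1}^T\{f_t(P_t)-f_t(p^*)\}.$$

Because $\rho_T$ is not identified, DGH estimate the upper bound $\mathrm{VB}=4S(1)S(0)/T$ by

$$\widehat{\mathrm{VB}}=\frac4T\Big(\frac1T\sum_t\frac{Y_t^2Z_t}{P_t}\Big)^{1/2}\Big(\frac1T\sum_t\frac{Y_t^2(1-Z_t)}{1-P_t}\Big)^{1/2}.$$

We study the intervals $\mathrm{CI}(z)=\hat\tau\pm z\,\widehat{\mathrm{VB}}^{1/2}$ through the statistics

$$W_T=\frac{\hat\tau-\tau}{\widehat{\mathrm{VB}}^{1/2}},\qquad X_T=\frac{\hat\tau-\tau}{\mathrm{VB}^{1/2}}=\sum_{t=1}^T\xi_t,\qquad \xi_t=\frac{d_t}{\sqrt{4TS(1)S(0)}}.$$

We set $W_T=0$ if $\widehat{\mathrm{VB}}=0$. The accumulated conditional variance of $X_T$ is

$$Q_T=\sum_{t=1}^T\mathbb E[\xi_t^2\mid\mathcal F_t]=\frac{1+\rho_T}{2}+\frac{\mathcal R_T}{4TS(1)S(0)}.\tag{1}$$

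Since $v_t(p)\ge4(y_t(1)y_t(0))_+$, we always have $Q_T\ge(\rho_T)_+$.

### 2.2 Asymptotic Framework and Assumptions

Limits are taken along a triangular array of outcomes, and a design specifies a procedure for each $T$. Both assumptions below are those of DGH.

**Assumption 1.** There are constants $0<c\le C$ such that, for all $T$ and $j\in\{0,1\}$,

$$S(j)\ge c,\qquad \frac1T\sum_t y_t(j)^4\le C^4,\qquad \rho_T\ge-1+c.$$

This implies $|y_t(j)|\le CT^{1/4}$ and $p^*\in[1/a,1-1/a]$, where $a=1+C/c$.

**Assumption 2.** The design and the array satisfy $\liminf_T\mathbb E[\mathcal R_T]/T\ge0$.

Our coverage guarantees do not use Assumption 2. The examples in Sections 4 and 5 satisfy it.

**Definition 1.** A design is

- *no-regret* if $\limsup_T\mathbb E[\mathcal R_T]/T\le0$ on every array satisfying Assumption 1;
- *$\sqrt T$-regret* if $\mathbb E[\mathcal R_T]\le K\sqrt T$ on every such array, where $K$ depends on the array only through $c$ and $C$;
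- *clipped* if $P_t\in[\delta_T,1-\delta_T]$ always, for some sequence with $T\delta_T^3\to\infty$.

## 3 Limit Laws: What Neyman Regret Determines

For centered laws $\mu$ and $\nu$, write $\mu\le_{\mathrm{cx}}\nu$ if $\int g\,d\mu\le\int g\,d\nu$ for all convex $g$. For $\rho\in(-1,1]$, define

$$\mathcal L_\rho=\Big\{\nu:\ \mathcal N(0,\rho_+)\le_{\mathrm{cx}}\nu\ \text{ and }\ \int x^2\,d\nu\le\frac{1+\rho}2\Big\}.$$

The variance constraint will come from (1). The convex-order constraint reflects noise that no design can remove, contributed by units whose two outcomes have the same sign.

**Proposition 3.1.** *Suppose Assumption 1 holds, and put $\varepsilon=(C/c)T^{-1/4}$. For every design and every convex $g$ whose first four derivatives are bounded in absolute value by $\Lambda$,*

$$\mathbb E\,g(X_T)\ge\mathbb E\,g\big(\sqrt{(\rho_T)_+}\,G\big)-\Lambda(\varepsilon+\varepsilon^2).$$

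A regret bound is also enough to make the variance estimator consistent.

**Proposition 3.2.** *If Assumption 1 holds and $\mathbb E[\mathcal R_T]\le O(T)$, then $\widehat{\mathrm{VB}}/\mathrm{VB}=1+O_p(T^{-1/4})$.*

Together these give the first half of the characterization.

**Theorem 3.3.** *Suppose that Assumption 1 holds, $\rho_T\to\rho$, and $\limsup_T\mathbb E[\mathcal R_T]/T\le0$. Then $(W_T)$ is tight, and each of its subsequential limit laws belongs to $\mathcal L_\rho$.*

The class $\mathcal L_1$ contains only $\mathcal N(0,1)$. Thus every no-regret design satisfies a central limit theorem under the sharp null hypothesis $y_t(1)=y_t(0)$. By contrast, $\mathcal L_0$ contains every centered law of variance at most $1/2$. We next show that all laws in these classes occur.

## 4 Save-then-Steer: A Design for Every Limit Law

### 4.1 The Reference Population and the Script

Fix $\rho\in(-1,1)$ and a sequence $\delta=\delta_T\to0$ with $\delta\ge1/\log T$. The convergence may be arbitrarily slow. Choose $u>w\ge0$ with $u^2+w^2=1/2$ and $4uw=(-\rho)_+$. Put

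$$m=2\lceil T\sqrt\delta\rceil,\qquad n=2\Big\lfloor\frac{(1-\rho_+)T}{2}\Big\rfloor-2m,\qquad q=\max\Big\{\delta,\frac{w}{u+w}\Big\}.$$

The *reference population* $y^\circ$ consists of four consecutive blocks. Where two outcome pairs are listed, they alternate. The *script* assigns the probabilities in the last column.

| Block | Length | $(y_t^\circ(1),y_t^\circ(0))$ | Scripted probability |
|---|---|---|---|
| 1 (reserve) | $m$ | $(2,1),\ (1,2)$ | $2/3,\ 1/3$ |
| 2 (save) | $n$ | $(u,-w),\ (-w,u)$ | $1-q,\ q$ |
| 3 (noise) | $T-2m-n$ | $(1/2,1/2)$ | $1/2$ |
| 4 (steer) | $m$ | $(1,-1),\ (-1,1)$ | $1/2$ (idle) or $\delta$ (active) |

This construction is used for all sufficiently large $T$. For smaller $T$, take all outcomes equal to 1 and all probabilities equal to $1/2$. The reference population has $\tau=0$, $S(1)^2=S(0)^2\to1/4$ and $\rho_T\to\rho$. In particular it satisfies Assumption 1, and $T\cdot\mathrm{VB}\to1$.

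On this population the blocks behave as follows.

In Block 1, each unit has conditional variance 8, compared with 9 at probability $1/2$.

In Block 2, each unit has conditional variance $e_T=\{qu-(1-q)w\}^2/\{q(1-q)\}\to0$, compared with $(u-w)^2$ at probability $1/2$. The total saving is

$$\mathrm{Save}=n\{(u-w)^2-e_T\},\qquad \frac{\mathrm{Save}}T\to\frac{1+\rho}2-\rho_+>0.\tag{2}$$

In Block 3, the errors $d_t$ are independent uniform signs, and there are $\rho_+T+O(1)$ of them.

In Block 4, an idle round has $d_t=0$. An active round has $|d_t|\le1/\delta$ and conditional variance $\omega=(1-2\delta)^2/\{\delta(1-\delta)\}$. Since $m\omega/T\to\infty$, the design can use this short block to run a random walk for a long time and then freeze it.

Let $x_t$ be $T^{-1/2}$ times the sum of the errors in Blocks 3 and 4 up to round $t$, computed from $y^\circ$. A *steering rule* declares each round of Block 4 idle or active, using only earlier assignments in Blocks 3 and 4. Let $\mathrm{Spend}$ be $\omega$ times the number of active rounds when the script is run to the end.

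### 4.2 The Design and Its Guarantees

The actual population need not be $y^\circ$. The design therefore leaves the script as soon as it sees a discrepancy.

> **Algorithm 1: Save-then-Steer**
>
> **Input:** $\rho$, $\delta$ and a steering rule.
>
> 1. Follow the script through the first round $N$ in which $Y_N\ne y_N^\circ(Z_N)$. Set $N=\infty$ if there is no such round.
> 2. In each round $t>N$, use
> $$P_t=\operatorname*{arg\,min}_{p\in[\delta,1-\delta]}\Big\{\sqrt T\Big(\frac1{p^3}+\frac1{(1-p)^3}\Big)+\sum_{N<s<t}\hat f_s(p)\Big\},$$
> where
> $$\hat f_s(p)=Y_s^2\Big(\frac{Z_s}{P_s\,p}+\frac{1-Z_s}{(1-P_s)(1-p)}\Big).$$

**Proposition 4.1.** *If $\mathbb E[\mathrm{Spend}]\le\mathrm{Save}$, then Algorithm 1 is a clipped $\sqrt T$-regret design. If $\mathrm{Spend}\le\mathrm{Save}$ always, then in addition $\mathbb E[(\mathcal R_T)_+]=O(\sqrt T\log^2T)$ on every array satisfying Assumption 1.*

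The design does not need to know $c$ or $C$. Its savings are large enough to reach every law allowed by Theorem 3.3.

**Theorem 4.2.** *For every $\rho\in(-1,1)$ and $\nu\in\mathcal L_\rho$, there is a steering rule for which Algorithm 1 is a clipped $\sqrt T$-regret design and, on the reference population,*

$$W_T\xrightarrow{d}\nu\qquad\text{and}\qquad \operatorname{Var}(\hat\tau)/V_{\mathrm N}\to1.$$

*In particular, Assumption 2 holds.*

The remaining case $\rho=1$ needs no construction. By Theorem 3.3, any of these designs attains $\mathcal N(0,1)$ when all outcomes equal 1.

Taking $\rho=0$ shows that every centered law of variance at most 1 is a limit law of $(\hat\tau-\tau)/\sqrt{\operatorname{Var}(\hat\tau)}$. So Chebyshev's inequality cannot be improved for the true standard error. The improvement in the next section is possible because large departures from normality require $\mathrm{VB}$ to be conservative.

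## 5 Inference in Large Samples

### 5.1 Worst-Case Coverage

For $0\le\sigma<1$ and $0\le b<z$, define

$$\Psi_z(\sigma,b)=\frac{\mathbb E\min\{(\sigma|G|-b)_+^2,\,(z-b)^2\}+(1-\sigma^2)/2}{(z-b)^2},$$

$$\beta(z)=\sup_{0\le\sigma<1}\ \min\Big\{1,\ \inf_{0\le b<z}\Psi_z(\sigma,b)\Big\}.$$

**Theorem 5.1.** *For every $z>0$,*

$$\sup\ \limsup_{T\to\infty}\ \Pr\{\tau\notin\mathrm{CI}(z)\}=\beta(z),$$

*where the supremum is over no-regret designs and arrays satisfying Assumption 1. It is unchanged if we allow only clipped $\sqrt T$-regret designs, outcomes in $[-1,2]$, and pairs satisfying Assumption 2.*

At the usual confidence levels, the rule behind the lower bound is simple. If the Gaussian error from Block 3 is smaller in absolute value than a threshold $b$, the design stays idle. Otherwise it runs the walk until the absolute error has returned to $b$ or passed $z$.

### 5.2 Confidence Intervals

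The function $\beta$ has an almost exact closed form. Let $k=\Phi^{-1}(3/4)$ be the upper quartile of the normal distribution, and put

$$\gamma=\frac{k}{4\varphi(k)-k}=1.1305\ldots,\qquad z_\alpha^*=\sqrt{\frac1{2\alpha}+\gamma}.$$

**Corollary 5.2.** *We have*

$$\frac{1-e^{-z^4/6}}{2(z^2-\gamma)}\le\beta(z)\le\frac1{2(z^2-\gamma)},$$

*where the upper bound holds for $z>\sqrt\gamma$ and the lower bound for $z\ge3$. Moreover:*

1. *For every $\alpha\in(0,1)$, $\mathrm{CI}(z_\alpha^*)$ has asymptotic coverage at least $1-\alpha$ under Assumption 1, for every no-regret design.*
2. *For $\alpha\le0.05$, this is false with $z_\alpha^*-10^{-8}$ in place of $z_\alpha^*$.*
3. *The 95% Wald interval has $0.176\le\beta(1.96)\le0.185$.*

| Level | Wald | Sharp for no-regret designs | Chebyshev |
|---|---|---|---|
| 95% | 1.960 | 3.336 | 4.472 |
| 99% | 2.576 | 7.151 | 10.000 |

As $\alpha\to0$, the Chebyshev interval can be shortened by a factor tending to $\sqrt2$, and by no more.

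## 6 Considering Stronger Guarantees

**One-Sided Regret.** In Theorem 4.2, positive regret on some assignment paths is offset by negative regret on others. One might try to recover Wald intervals by forbidding this. Call a design *strongly no-regret* if $\mathbb E[(\mathcal R_T)_+]=o(T)$ on every array satisfying Assumption 1. For a standard Brownian motion $B$, define

$$\beta_{\mathrm{str}}(z)=\sup_{0\le\rho\le1}\Pr\Big\{\max_{\rho\le s\le(1+\rho)/2}|B_s|>z\Big\}.$$

**Theorem 6.1.** *Consider clipped, strongly no-regret designs and arrays satisfying Assumption 1.*

1. *For every $z>0$, the supremum of $\limsup_T\Pr\{\tau\notin\mathrm{CI}(z)\}$ equals $\beta_{\mathrm{str}}(z)$. It is unchanged if the design must also be $\sqrt T$-regret.*
2. *For every $z>0$, we have $2\bar\Phi(z)<\beta_{\mathrm{str}}(z)\le4\bar\Phi(z)$.*
3. *If Assumption 2 also holds, then $(\hat\tau-\tau)/\sqrt{\operatorname{Var}(\hat\tau)}\xrightarrow{d}\mathcal N(0,1)$.*

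Without Assumption 2, Wald intervals therefore undercover at every level for some design in this class. The loss is modest, and the multiplier 2.25 suffices at the 95% level.

**Clip-OGD.** The design of DGH starts at $P_1=1/2$. It obtains $P_{t+1}$ by projecting $P_t-\Gamma_t/\sqrt T$ onto $[\delta_{t+1},1-\delta_{t+1}]$, where

$$\Gamma_t=Y_t^2\Big(-\frac{Z_t}{P_t^3}+\frac{1-Z_t}{(1-P_t)^3}\Big),\qquad \delta_t=\tfrac12\,t^{-1/\sqrt{5\log T}}.$$

Its regret may be negative, but it is nearly deterministic, which rules out steering.

**Theorem 6.2.** *Under Assumption 1, Clip-OGD satisfies $\mathbb E|\mathcal R_T-\mathbb E\mathcal R_T|\le T^{3/4+o(1)}$, and*

$$\liminf_{T\to\infty}\Pr\{\tau\in\mathrm{CI}(\Phi^{-1}(1-\alpha/2))\}\ge1-\alpha\qquad\text{for all }\alpha\in(0,1).$$

*If also $\liminf_TT\operatorname{Var}(\hat\tau)>0$, as is the case under Assumption 2, then $(\hat\tau-\tau)/\sqrt{\operatorname{Var}(\hat\tau)}\xrightarrow{d}\mathcal N(0,1)$.*

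This proves the conjecture in Section 5.2 of DGH under their assumptions.

## 7 Conclusion

We have identified all limit laws of the studentized Horvitz–Thompson estimator that are compatible with sublinear Neyman regret. A regret bound supports a 95% multiplier of 3.336 and nothing smaller. Reaching 1.960 requires more information about the design, such as the concentration that we established for Clip-OGD.

Our results are asymptotic, and our optimality statements concern intervals of the form $\mathrm{CI}(z)$ with a single multiplier for a whole class of designs. Procedures that use the realized treatment probabilities in other ways may do better. It would also be useful to find the analogue of $\mathcal L_\rho$ for regression-adjusted estimators and for more than two treatments.

---

# Appendix

## A General Analysis of Limit Laws

For a centered law $\mu$, put $U_\mu(x)=\int|x-y|\,d\mu(y)$. We use the standard fact that centered laws satisfy $\mu\le_{\mathrm{cx}}\nu$ if and only if $U_\mu\le U_\nu$ (Shaked and Shanthikumar, 2007, Section 3.A).

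### A.1 The Gaussian Lower Bound (Proposition 3.1)

A lower bound on conditional variances is not enough here, since variance can be carried by rare large jumps that vanish in the limit. We need the same bound for the Huber function

$$H_K(x)=\max_{|\theta|\le K}(2\theta x-\theta^2),$$

which equals $x^2$ on $[-K,K]$ and continues linearly outside.

**Lemma A.1.** *If $K\ge2\max_j|y_t(j)|$, then $\mathbb E[H_K(d_t)\mid\mathcal F_t]\ge4(y_t(1)y_t(0))_+$.*

*Proof.* Write $p=P_t$ and $y_j=y_t(j)$, and condition on $\mathcal F_t$. Then

$$\mathbb E[d_tZ_t]=(1-p)y_1+py_0=-\mathbb E[d_t(1-Z_t)].$$

Take $\theta=2y_0$ when $Z_t=1$ and $\theta=-2y_1$ when $Z_t=0$. For every $p$,

$$\mathbb E[2\theta d_t-\theta^2]=4(y_0+y_1)\{(1-p)y_1+py_0\}-4py_0^2-4(1-p)y_1^2=4y_0y_1.$$

Since also $H_K\ge0$, the claim follows. ∎

*Proof of Proposition 3.1.* Put $s_t=(y_t(1)y_t(0))_+/\{TS(1)S(0)\}$. Assumption 1 and Cauchy–Schwarz give

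$$s_t\le\varepsilon^2,\qquad(\rho_T)_+\le\sum_ts_t\le1.$$

After rescaling, Lemma A.1 gives $\mathbb E[H_\varepsilon(\xi_t)\mid\mathcal F_t]\ge s_t$.

Define $g_t(x)=\mathbb E\,g\big(x+(\sum_{r>t}s_r)^{1/2}G\big)$. Each $g_t$ is convex and satisfies the same derivative bounds as $g$. Taylor's theorem gives

$$g_{t-1}(x)=\mathbb E\,g_t(x+\sqrt{s_t}\,G)\le g_t(x)+\tfrac12s_tg_t''(x)+\tfrac18\Lambda s_t^2.$$

The function $g_t''$ is nonnegative everywhere, and it is at least $(g_t''(x)-\Lambda\varepsilon)_+$ on $[x-\varepsilon,x+\varepsilon]$. Integrating twice, we obtain for all real $h$

$$g_t(x+h)\ge g_t(x)+g_t'(x)h+\tfrac12(g_t''(x)-\Lambda\varepsilon)_+H_\varepsilon(h).$$

Take $x=\sum_{r<t}\xi_r$ and $h=\xi_t$. The last two displays yield

$$\mathbb E[g_t(x+\xi_t)\mid\mathcal F_t]\ge g_{t-1}(x)-\tfrac12\Lambda\varepsilon s_t-\tfrac18\Lambda s_t^2.$$

Taking expectations and summing over $t$ gives $\mathbb E\,g(X_T)\ge g_0(0)-\Lambda(\varepsilon+\varepsilon^2)$. Finally, $\mathbb E\,g(\sigma G)$ is nondecreasing in $\sigma\ge0$, so $g_0(0)\ge\mathbb E\,g(\sqrt{(\rho_T)_+}\,G)$. ∎

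### A.2 Variance Estimation (Proposition 3.2)

The statistic $T^{-1}\sum_tY_t^2Z_t/P_t$ has mean $S(1)^2$. By orthogonality of martingale differences, its variance is at most

$$\frac1{T^2}\sum_ty_t(1)^4\,\mathbb E\Big[\frac1{P_t}\Big]\le\frac{C^2\sqrt T}{T^2}\,\mathbb E\sum_tf_t(P_t)=O(T^{-1/2}).$$

Here we used $\sum_tf_t(P_t)=T\{S(1)+S(0)\}^2+\mathcal R_T$. The same bound holds for the control arm. Since $S(j)\ge c$, the claim follows. ∎

### A.3 Constraints on the Limit (Theorem 3.3)

By (1), $\limsup_T\mathbb EX_T^2\le(1+\rho)/2$. Hence $X_T$ is tight and uniformly integrable, and Proposition 3.2 gives $W_T-X_T\to0$ in probability. Any subsequential limit $\nu$ is therefore centered. By Fatou's lemma, its variance is at most $(1+\rho)/2$.

Fix $x_0\in\mathbb R$ and $\eta>0$. The function $g(x)=\mathbb E|x-x_0+\eta G|$ is convex with bounded derivatives. Proposition 3.1 and uniform integrability give $\int g\,d\nu\ge\mathbb E\,g(\sqrt{\rho_+}\,G)$. Letting $\eta\to0$ yields $U_\nu(x_0)\ge U_{\mathcal N(0,\rho_+)}(x_0)$. Thus $\nu\in\mathcal L_\rho$. ∎

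## B Analysis of Save-then-Steer

### B.1 Neyman Regret (Proposition 4.1)

Fix an array satisfying Assumption 1, with costs $f_t$ and optimal probability $p^*$. Write $f_t^\circ$ for the costs of the reference population. We may assume that $T$ exceeds a threshold depending on $c$ and $C$, since below it the bound $\mathcal R_T\le2C^2T/\delta$ suffices. In particular we assume $\delta\le1/a$.

**Lemma B.1.** *The regret $\mathcal R'=\sum_{N<t\le T}\{f_t(P_t)-f_t(p^*)\}$ of the fallback satisfies*

$$\mathbb E[\mathcal R']\le(2a^3+C^4/4)\sqrt T,\qquad \mathbb E[(\mathcal R')_+]=O(\sqrt T/\delta^2).$$

*Proof.* Condition on the history through round $N<T$. Let $L_t$ be the objective minimized by $P_t$, and let all minima be over $[\delta,1-\delta]$. For $p,P\in(0,1)$ and $x=p/P$, the Bregman divergence of $p\mapsto p^{-3}$ is

$$\frac1{p^3}-\frac1{P^3}+\frac{3(p-P)}{P^4}=\frac{(x-1)^2(3x^2+2x+1)}{P^3x^3}\ge\frac2P\Big(\frac1p-\frac1P\Big)^2.$$

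All other terms of $L_t$ are convex. First-order optimality therefore gives, for $p\in[\delta,1-\delta]$ and $\Delta=1/P_t-1/p$,

$$L_t(p)-L_t(P_t)\ge2\sqrt T\,\Delta^2/P_t.$$

If $Z_t=1$, then $\hat f_t(P_t)-\hat f_t(p)=Y_t^2\Delta/P_t$. Optimizing over $\Delta$, and arguing symmetrically if $Z_t=0$, we get

$$\min L_{t+1}\ge\min L_t+\hat f_t(P_t)-\zeta_t,\qquad \zeta_t=\frac{Y_t^4}{8\sqrt T}\Big(\frac{Z_t}{P_t}+\frac{1-Z_t}{1-P_t}\Big).$$

Sum over $t$, and use $\min L_{N+1}\ge0$ and $\min L_{T+1}\le L_{T+1}(p^*)$. This gives

$$\sum_{t>N}\{\hat f_t(P_t)-\hat f_t(p^*)\}\le2a^3\sqrt T+\sum_{t>N}\zeta_t.$$

The last sum is nonnegative and has expectation at most $C^4\sqrt T/4$. The left side differs from $\mathcal R'$ by a martingale with mean zero. That martingale has variance at most $2C^4T/\delta^4$, because $|\hat f_t(P_t)-\hat f_t(p^*)|\le Y_t^2/\delta^2$. Both claims follow. ∎

*Proof of Proposition 4.1.* The script depends on assignments only. We may therefore run it to the end and couple it with the actual experiment, so that the two agree through round $N$. Put $N'=\min\{N,T\}$, and let $\mathcal D$ be the set of units whose outcome pair differs from the reference pair. Since costs are nonnegative,

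$$\mathcal R_T\le\sum_{t\le N'}\{f_t^\circ(P_t)-f_t^\circ(p^*)\}+M+\mathcal R',\qquad M=\sum_{t\le N',\ t\in\mathcal D}\{f_t(P_t)+f_t^\circ(p^*)\}.\tag{3}$$

**The scripted costs.** Split the reference population into consecutive pairs in Blocks 1, 2 and 4, and single units in Block 3. The total cost of each group is minimized at $p=1/2$. A prefix contains at most one unit outside complete groups, and $f_t^\circ(1/2)\le10$. Hence

$$\sum_{t\le N'}f_t^\circ(p^*)\ge\sum_{t\le N'}f_t^\circ(1/2)-10.$$

Under the script, $f_t^\circ(P_t)-f_t^\circ(1/2)$ equals $-1$ in Block 1. It is nonpositive in Block 2, with total $-\mathrm{Save}$, and zero in Block 3. It is nonnegative in Block 4, with total $\mathrm{Spend}$. The first sum in (3) is thus at most

$$10-m\,\mathbf 1\{N>m\}+\mathbf 1\{N>m+n\}(\mathrm{Spend}-\mathrm{Save}).\tag{4}$$

The event $\{N>m+n\}$ depends only on assignments in Blocks 1 and 2. These are independent of the scripted assignments in Blocks 3 and 4, which determine $\mathrm{Spend}$. So the last term of (4) has nonpositive expectation.

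**The discrepancies.** Let $\pi_t=1/3$ in Block 1 and $\pi_t=\delta$ afterwards. For $t\in\mathcal D$, at least one arm reveals the discrepancy, so $\Pr\{N=t\}\ge\pi_t\Pr\{N\ge t\}$. It follows that

$$\sum_{t\in\mathcal D,\ t\le m}\Pr\{N\ge t\}\le3,\qquad\sum_{t\in\mathcal D,\ t>m}\Pr\{N\ge t\}\le\frac{\Pr\{N>m\}}\delta.$$

Each summand of $M$ is at most $K_0\sqrt T/\pi_t$, where $K_0=2C^2+5a$. Therefore

$$\mathbb E[M]\le K_0\sqrt T\big(9+\delta^{-2}\Pr\{N>m\}\big).\tag{5}$$

Combining (3)–(5) with Lemma B.1 gives

$$\mathbb E[\mathcal R_T]\le O(\sqrt T)+\big(K_0\sqrt T\,\delta^{-2}-m\big)\Pr\{N>m\}.$$

The last term is nonpositive for large $T$, because $\delta^{-2}\le\log^2T$ and $m\ge T/\sqrt{\log T}$. This proves the first claim.

If $\mathrm{Spend}\le\mathrm{Save}$ always, then (3) and (4) give $(\mathcal R_T)_+\le10+M+(\mathcal R')_+$. The second claim follows from (5) and Lemma B.1. ∎

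### B.2 Reaching a Prescribed Law (Theorem 4.2)

To *sweep* a law out of a bounded open interval $(l,r)$, move the mass at each $x\in(l,r)$ to $r$ with probability $(x-l)/(r-l)$, and otherwise to $l$. Sweeping preserves the mean and increases the law in convex order. The next lemma is the Chacon–Walsh construction.

**Lemma B.2.** *Let $\mu\le_{\mathrm{cx}}\nu$ be centered laws of finite variance. There are laws $\mu_i\le_{\mathrm{cx}}\nu$, each obtained from $\mu$ by finitely many sweeps, that converge to $\nu$ weakly and in second moment.*

*Proof.* Enumerate as $A_1,A_2,\dots$ the affine minorants of $U_\nu$ with rational coefficients and slope in $(-1,1)$. Since $U_\nu$ is convex, nonnegative and 1-Lipschitz, their supremum is $U_\nu$.

Set $\mu_0=\mu$, and obtain $\mu_i$ by sweeping $\mu_{i-1}$ out of $\{A_i>U_{\mu_{i-1}}\}$. This set is a bounded open interval, possibly empty, because $U_{\mu_{i-1}}$ is convex and $U_{\mu_{i-1}}(x)\ge|x|$. A sweep replaces $U$ by its chord on the interval and leaves it unchanged elsewhere. Hence

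$$U_{\mu_i}=\max\{U_{\mu_{i-1}},A_i\}\uparrow U_\nu.$$

This gives $\mu_i\le_{\mathrm{cx}}\nu$. The right derivative of $U_\mu$ at $x$ is $2\mu((-\infty,x])-1$, so it also gives weak convergence. Second moments converge by the convex order and Fatou's lemma. ∎

A finite list of bounded open intervals defines a steering rule. For each interval in turn, stay active while $x_t$ lies in it. Once the list is exhausted, stay idle.

**Lemma B.3.** *Let $\mu$ be obtained from $\mathcal N(0,\rho_+)$ by sweeping out of a fixed finite list of intervals. Under the corresponding rule, $x_T\xrightarrow{d}\mu$, $\mathbb Ex_T^2\to\int x^2d\mu$, and $\mathbb E[\mathrm{Spend}]/T\to\int x^2d\mu-\rho_+$.*

*Proof.* Let $G_T$ be the value of $x_t$ at the end of Block 3. Then $G_T\xrightarrow{d}\mathcal N(0,\rho_+)$, $\mathbb EG_T^2\to\rho_+$ and $\mathbb EG_T^4\le3$. Active steps have size at most $\iota=1/(\delta\sqrt T)\to0$. Choose $D$ so that all the intervals lie in $[-D,D]$.

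First extend Block 4 indefinitely, and let $J$ be the number of active rounds. If the walk moves at all, it stays in $[-D-\iota,D+\iota]$. Optional stopping gives $\mathbb E[J]\,\omega/T\le(D+\iota)^2$. Since $m\omega/T\to\infty$, we have $\Pr\{J>m\}\to0$. The extension therefore does not affect the limit law.

From $x\in(l,r)$, the walk exits within $\iota$ of an endpoint. By optional stopping, it exits on the right with probability $(x-l)/(r-l)+O(\iota)$, uniformly in $x$ and in the starting round. For bounded Lipschitz $g$, the expected value of $g$ at exit thus converges uniformly to the function obtained by replacing $g$ with its chord on $(l,r)$. That function is again bounded and Lipschitz. Induction over the list gives $x_T\xrightarrow{d}\mu$.

Since $|x_T|\le|G_T|+D+\iota$, second moments also converge. Finally, $\mathbb E[\mathrm{Spend}]/T=\mathbb Ex_T^2-\mathbb EG_T^2$. ∎

*Proof of Theorem 4.2.* Put $V=(1+\rho)/2$ and $\Delta=V-\int x^2d\nu\ge0$. Let $\chi_i$ put mass $1/(2i)$ at each of $\pm\sqrt{i\Delta}$ and the remaining mass at zero. The laws

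$$\nu_i=(1-1/i)(\nu*\chi_i)+(1/i)\,\mathcal N(0,\rho_+)$$

dominate $\mathcal N(0,\rho_+)$ in convex order and converge weakly to $\nu$. Their variances tend to $V$. They are strictly below $V$ because $\rho_+<V$.

By Lemma B.2, there are laws $\mu^{(i)}$ with these same properties, each obtained from $\mathcal N(0,\rho_+)$ by finitely many sweeps. By Lemma B.3 and (2), we can choose $T_1<T_2<\cdots$ so that for $T\ge T_i$ the rule for $\mu^{(i)}$ satisfies:

- $\mathbb E[\mathrm{Spend}]\le\mathrm{Save}$;
- the law of $x_T$ is within $1/i$ of $\mu^{(i)}$ in the bounded Lipschitz metric;
- $|\mathbb Ex_T^2-\int x^2d\mu^{(i)}|\le1/i$.

Use this rule for $T_i\le T<T_{i+1}$, and stay idle for $T<T_1$. By Proposition 4.1, the design is clipped and $\sqrt T$-regret. Moreover $x_T\xrightarrow{d}\nu$ and $\mathbb Ex_T^2\to V$.

On the reference population the design never leaves the script. Blocks 1 and 2 contribute total variance $8m+ne_T=o(T)$, so $\sqrt T(\hat\tau-\tau)-x_T\to0$ in $L^2$. Hence $T\operatorname{Var}(\hat\tau)\to V=\lim_TTV_{\mathrm N}$. Proposition 3.2 gives $T\cdot\widehat{\mathrm{VB}}\to1$ in probability, and so $W_T\xrightarrow{d}\nu$. ∎

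## C Analysis for Inference in Large Samples

### C.1 The Extremal Problem (Theorem 5.1)

Fix $0\le\sigma<1$ and $0\le b<z$, and write $R=\sigma|G|$. Let $\nu_{\sigma,b}$ be the result of sweeping $\mathcal N(0,\sigma^2)$ out of $(b,z)$ and $(-z,-b)$. The added variance and the resulting mass on $\{|x|\ge z\}$ are

$$\mathrm{cost}(b)=\mathbb E[(R-b)_+(z-R)_+],\qquad \mathrm{mass}(b)=\frac{\mathbb E\min\{(R-b)_+,z-b\}}{z-b}.$$

Considering the cases $R\le b$, $b<R<z$ and $R\ge z$ separately, we find

$$(z-b)^2\,\mathrm{mass}(b)=\mathbb E\min\{(R-b)_+^2,(z-b)^2\}+\mathrm{cost}(b).\tag{6}$$

The law $\nu_{\sigma,b}$ lies in $\mathcal L_{\sigma^2}$ exactly when $\mathrm{cost}(b)$ is at most the *budget* $(1-\sigma^2)/2$.

**Lemma C.1.** *For $0\le\sigma<1$,*

$$\max_{\nu\in\mathcal L_{\sigma^2}}\nu\{|x|\ge z\}=\min\Big\{1,\inf_{0\le b<z}\Psi_z(\sigma,b)\Big\}.$$

*Proof.* Put $h(x)=\min\{(|x|-b)_+^2,(z-b)^2\}$. The even function $x^2-h(x)$ is convex, since its derivative is $2x$ on $(0,b)$, $2b$ on $(b,z)$, and $2x$ on $(z,\infty)$. For $\nu\in\mathcal L_{\sigma^2}$, it follows that

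$$(z-b)^2\,\nu\{|x|\ge z\}\le\int h\,d\nu\le\frac{1+\sigma^2}2-\mathbb E[R^2-h(R)]=(z-b)^2\,\Psi_z(\sigma,b).$$

For the converse, note that $\mathrm{cost}(b)$ is continuous and tends to zero as $b\uparrow z$. If $\mathrm{cost}(0)$ is at least the budget, choose $b$ so that $\mathrm{cost}(b)$ equals the budget. By (6), $\mathrm{mass}(b)=\Psi_z(\sigma,b)$.

Otherwise, start from $\nu_{\sigma,0}$, whose mass in $(-z,z)$ is all at zero. Move mass symmetrically from zero to $\pm z$, at a variance cost of $z^2$ per unit. Stop when either the budget or the mass at zero runs out. By (6), the resulting tail mass is $\min\{1,\Psi_z(\sigma,0)\}$. ∎

*Proof of Theorem 5.1.* Up to an event of vanishing probability, noncoverage is the event $|W_T|>z$. Pass to a subsequence that attains the limit superior and along which $\rho_T\to\rho$ and $W_T\xrightarrow{d}\nu$. By Theorem 3.3, $\nu\in\mathcal L_\rho$. By the portmanteau theorem, the limit superior is at most $\nu\{|x|\ge z\}$.

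For $\rho<1$, this is at most $\beta(z)$ by Lemma C.1, since $\mathcal L_\rho\subset\mathcal L_0$ when $\rho<0$. For $\rho=1$, it equals $2\bar\Phi(z)=\lim_{\sigma\uparrow1}2\bar\Phi(z/\sigma)$, which is also at most $\beta(z)$.

For the lower bound, fix $\sigma<1$ and $\epsilon\in(0,1)$, and let $X$ have the maximizing law in Lemma C.1. Mix the law of $(1+\eta)X$ with $\mathcal N(0,\sigma^2)$, with weights $1-\epsilon$ and $\epsilon$. The mixture dominates $\mathcal N(0,\sigma^2)$ in convex order. For small $\eta>0$, its variance is at most $(1+\sigma^2)/2$. It gives the open set $\{|x|>z\}$ mass at least $(1-\epsilon)\Pr\{|X|\ge z\}$.

Apply Theorem 4.2 to this mixture and use the portmanteau theorem. Then let $\epsilon\to0$ and take the supremum over $\sigma$. ∎

### C.2 The Closed Form (Corollary 5.2)

Put $\lambda=\mathbb E(|G|-k)_+=2\varphi(k)-k/2$, so that $2\lambda=0.5966\ldots$ and $\gamma=k/(2\lambda)$. Gaussian integration by parts gives

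$$\mathbb E[|G|(|G|-x)_+]=\Pr\{|G|>x\}\qquad(x\ge0).\tag{7}$$

In particular, $\mathbb E(|G|-k)_+^2=1/2-k\lambda$.

**Upper bound.** Take $b=k\sigma$, which is less than $\sqrt\gamma<z$. The numerator of $\Psi_z(\sigma,b)$ is at most

$$\sigma^2\big(\tfrac12-k\lambda\big)+\tfrac12(1-\sigma^2)=\tfrac12(1-b^2/\gamma).$$

The denominator satisfies

$$(z-b)^2=(z^2-\gamma)(1-b^2/\gamma)+(zb-\gamma)^2/\gamma.$$

Hence $\Psi_z(\sigma,k\sigma)\le1/\{2(z^2-\gamma)\}$ for every $\sigma$.

**Lower bound.** Let $z\ge3$. Take $b=\gamma/z$ and $\sigma=b/k=1/(2\lambda z)$, so that $\sigma^2<1/3$. Then

$$\mathbb E(R-b)_+=\frac1{2z},\qquad \mathbb E(R-b)_+^2=\frac{\sigma^2}2-\frac b{2z}.$$

Put $\epsilon=\mathbb E[R(R-z)_+]$. We have

$$\mathrm{cost}(b)\le(z-b)\,\mathbb E(R-b)_+-\mathbb E(R-b)_+^2+\epsilon=\frac{1-\sigma^2}2+\epsilon,$$

$$\mathrm{mass}(b)=\frac{\mathbb E(R-b)_+-\mathbb E(R-z)_+}{z-b}\ge\frac{1-2\epsilon}{2(z^2-\gamma)}.$$

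By (7), $\epsilon=\sigma^2\Pr\{|G|>x\}$ with $x=2\lambda z^2>5$. The bound $\bar\Phi(x)\le\varphi(x)/x$ gives $5\epsilon\le e^{-x^2/2}\le e^{-z^4/6}$.

The budget exceeds $1/3$, so the mixture $(1-3\epsilon)\nu_{\sigma,b}+3\epsilon\,\mathcal N(0,\sigma^2)$ belongs to $\mathcal L_{\sigma^2}$. Its tail mass is at least $(1-5\epsilon)/\{2(z^2-\gamma)\}$. Lemma C.1 now gives the lower bound.

**Consequences.** Part 1 follows from the upper bound and Theorem 5.1.

For part 2, put $z=z_\alpha^*-10^{-8}$ and note that $z_\alpha^*\ge3.336$. Then

$$2\alpha(z^2-\gamma)=\frac{z^2-\gamma}{(z_\alpha^*)^2-\gamma}\le\frac z{z_\alpha^*}=1-\frac{10^{-8}}{z_\alpha^*}<1-e^{-z^4/6}.$$

The last inequality holds because $z_\alpha^*e^{-z^4/6}$ is decreasing in $z_\alpha^*$ on this range and is below $4\cdot10^{-9}$ at $3.336$. Hence $\beta(z)>\alpha$.

For part 3, the upper bound gives $\beta(1.96)<0.185$. With $l=b/\sigma$ and $r=z/\sigma$, direct integration gives

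$$\mathrm{cost}(b)=2\sigma^2\big[r\varphi(l)-l\varphi(r)-(1+lr)\{\Phi(r)-\Phi(l)\}\big],$$

$$\mathrm{mass}(b)=\frac{2\{\varphi(l)-l\bar\Phi(l)-\varphi(r)+r\bar\Phi(r)\}}{r-l}.$$

Take $z=1.96$, $r=2.6$ and $l=0.55$. The cost is below $0.214$, the budget exceeds $0.215$, and the mass exceeds $0.176$. ∎

## D Analysis of Stronger Guarantees

We use the following case of the martingale functional central limit theorem (Durrett and Resnick, 1978; Helland, 1982).

**Fact D.1.** *For each $T$, let $\xi_1,\dots,\xi_T$ be martingale differences, and suppose $\sum_t\mathbb E\xi_t^4\to0$. Extend each row by independent uniform signs multiplied by $T^{-1/2}$. Let $M_T(s)$ be the partial sum up to the last index at which the accumulated conditional variance is at most $s$. Then $M_T$ converges in law to standard Brownian motion, uniformly on compact intervals.*

For a clipped design, $\mathbb E[d_t^4\mid\mathcal F_t]\le8\{y_t(1)^4+y_t(0)^4\}/\delta_T^3$. Under Assumption 1, Fact D.1 therefore applies, and $X_T=M_T(Q_T)$. In particular, for a constant $s\ge0$ and along any subsequence,

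$$Q_T\to s\text{ in probability}\quad\Longrightarrow\quad X_T\xrightarrow{d}\mathcal N(0,s).\tag{8}$$

### D.1 Analysis of One-Sided Regret (Theorem 6.1)

**Part 1, upper bound.** Pass to a subsequence that attains the limit superior and has $\rho_T\to\rho$. Fix $\epsilon>0$. By (1) and the bound $Q_T\ge(\rho_T)_+$, with probability tending to one,

$$(\rho_+-\epsilon)_+\le Q_T\le(1+\rho_+)/2+\epsilon.$$

On this event, $|X_T|$ is at most the supremum of $|M_T|$ over that interval. Apply Fact D.1 and Proposition 3.2, and let $\epsilon\to0$. The limiting noncoverage is at most

$$\Pr\Big\{\max_{\rho_+\le s\le(1+\rho_+)/2}|B_s|\ge z\Big\}.$$

This maximum has no atom at $z$, so the probability is at most $\beta_{\mathrm{str}}(z)$.

**Part 1, lower bound.** Fix $\rho\in[0,1)$ and $z'>z$. Use Algorithm 1, staying active until $|x_t|>z'$ or until $\lfloor\mathrm{Save}/\omega\rfloor$ active rounds have been used. That number is less than $m$ for large $T$. Since $\mathrm{Spend}\le\mathrm{Save}$ always, Proposition 4.1 shows that the design is clipped, $\sqrt T$-regret and strongly no-regret.

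Apply Fact D.1 to the steps of Block 3 followed by $\lfloor\mathrm{Save}/\omega\rfloor$ active steps. By (2),

$$\liminf_T\Pr\{|x_T|>z'\}\ge\Pr\Big\{\max_{\rho\le s\le(1+\rho)/2}|B_s|>z'\Big\}.$$

As in the proof of Theorem 4.2, $W_T-x_T\to0$ in probability on the reference population. Let $z'\downarrow z$ and take the supremum over $\rho<1$. By part 2, omitting $\rho=1$ does not change the supremum.

**Part 2.** The reflection principle gives $\Pr\{\max_{s\le1}|B_s|>z\}\le4\bar\Phi(z)$. For the strict inequality, take $\rho=1-2h$ with $h$ small. The probability in the definition of $\beta_{\mathrm{str}}$ is at least

$$\Pr\{|B_{1-h}|>z\}+\Pr\big\{z<B_{1-2h}<z+\sqrt h,\ -2\sqrt h<B_{1-h}-B_{1-2h}<-\sqrt h\big\},$$

because these two events are disjoint. The first term is $2\bar\Phi(z)-O(h)$. By independence of increments, the second is at least a positive constant times $\sqrt h$. The sum therefore exceeds $2\bar\Phi(z)$ for small $h$.

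**Part 3.** Under Assumption 2, $\mathbb E|\mathcal R_T|=2\,\mathbb E(\mathcal R_T)_+-\mathbb E\mathcal R_T=o(T)$. By (1), $Q_T-(1+\rho_T)/2\to0$ in $L^1$. Since $\operatorname{Var}(X_T)=\mathbb EQ_T$ and $1+\rho_T\ge c$, the claim follows from (8) along subsequences on which $\rho_T$ converges. ∎

### D.2 Analysis of Clip-OGD (Theorem 6.2)

We compare the design with its deterministic, full-information version. Put $\eta=T^{-1/2}$, $\delta=\delta_T=T^{-o(1)}$ and $h_t=y_t(1)^2+y_t(0)^2$. Let $p_1=1/2$, and let $p_{t+1}$ be the projection of $p_t-\eta f_t'(p_t)$ onto $[\delta_{t+1},1-\delta_{t+1}]$.

On $[\delta,1-\delta]$ we have $f_t''\ge2h_t$ and $|f_t'|\le h_t/\delta^2$. Also $|\Gamma_t|\le h_t/\delta^3$ and $\mathbb E[\Gamma_t\mid\mathcal F_t]=f_t'(P_t)$. Since projections do not increase distances, $\Delta_t=P_t-p_t$ satisfies

$$\begin{aligned}
\mathbb E\Delta_{t+1}^2&\le\mathbb E\Delta_t^2-2\eta\,\mathbb E\big[\Delta_t\{f_t'(P_t)-f_t'(p_t)\}\big]+4\eta^2h_t^2/\delta^6\\
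&\le\mathbb E\Delta_t^2-4\eta h_t\,\mathbb E\Delta_t^2+4\eta^2h_t^2/\delta^6.
\end{aligned}$$

Summing over $t$ and using $\Delta_1=0$ gives

$$\sum_th_t\,\mathbb E\Delta_t^2\le\eta\,\delta^{-6}\sum_th_t^2\le4C^4\delta^{-6}\sqrt T.$$

By Cauchy–Schwarz,

$$\mathbb E\Big|\sum_t\{f_t(P_t)-f_t(p_t)\}\Big|\le\delta^{-2}\Big(\sum_th_t\Big)^{1/2}\Big(\sum_th_t\,\mathbb E\Delta_t^2\Big)^{1/2}=O(\delta^{-5}T^{3/4}).$$

The sum $\sum_tf_t(p_t)$ is deterministic, so this proves the concentration claim. By (1), it also gives $Q_T-\mathbb EQ_T\to0$ in probability.

Theorem 4.2 of DGH states that Clip-OGD has $\mathbb E[\mathcal R_T]\le T^{1/2+o(1)}$ under Assumption 1. Hence $\limsup_T\mathbb EQ_T\le1$. Along any subsequence with $\mathbb EQ_T\to s\in[0,1]$, (8) and Proposition 3.2 give $W_T\xrightarrow{d}\mathcal N(0,s)$. This proves the coverage claim.

If $\liminf_TT\operatorname{Var}(\hat\tau)>0$, then every such $s$ is positive, and so $X_T/\sqrt{\mathbb EQ_T}\xrightarrow{d}\mathcal N(0,1)$. Under Assumption 2, this condition follows from (1) and $1+\rho_T\ge c$. ∎
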